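# Quasi-Optimality of Local Minima in Least-Squares-Based Neural Networks (LS-Net) for Linear Parametric PDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

The LS-Net method learns an $N$-dimensional trial space for a parametric PDE by minimizing an averaged least-squares residual. This loss is nonconvex, and its approximation theory does not say which space training will find. General results on low-rank optimization compare a local minimizer only with the best space of dimension about $N/\kappa^2$, where $\kappa$ is the condition number of the normal equations. We replace this multiplicative loss of dimension by an additive one, of sharp order. Consequently, if the spectrum of the solution set decays regularly, for instance algebraically or exponentially, then for every $\kappa$ all local minimizers are quasi-optimal at the same dimension $N$. Our regularity condition is necessary and sufficient. A second estimate requires no assumption on the spectrum. It shows that only boundedly many basis functions can be lost in Helmholtz problems, and it gives a contrast-independent exponential rate in a transmission problem. Finally, stochastic gradient descent on the output layer of a sufficiently wide network converges almost surely to a space with these guarantees.

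## 1 Introduction

Reduced models approximate all solutions of a parametric Partial Differential Equation (PDE) from one low-dimensional space. In the mean-square sense, the best space of dimension $n$ is given by the Proper Orthogonal Decomposition (POD). Its squared error $\tau_n$ is the tail of the eigenvalues of the second-moment operator of the solutions. Greedy reduced basis algorithms [8] and rank-adaptive solvers [3] come with theorems that compare the computed approximation with an optimal one.

The Least-Squares-based Neural Network (LS-Net) of Baharlouei, Taylor, Uriarte and Pardo [5], extended in [4], builds the space without computing any solution. A Neural Network (NN) outputs $N$ functions, a least-squares (LS) solver combines them for each parameter, and the averaged residual is minimized over the weights. The universal approximation theorem in [5] shows that good weights exist. When the continuity constant $\vartheta$ equals the inf-sup constant $\gamma$, the optimal space is the POD space. The last remark of [5] leaves the case $\vartheta>\gamma$ open. All the examples of that paper belong to this case, in which the loss can have nonglobal local minima. This does not happen for a single parameter value [9].

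The closest results concern rank-constrained minimization of a strongly convex function. Its condition number here is $\kappa=\vartheta^2/\gamma^2$. By work of Jain, Tewari and Kar [12], Liu and Barber [14], and Ha, Liu and Barber [10], a local minimizer of rank $N$ is as good as every competitor of rank $k$ once $N\gtrsim\kappa^2k$. For a target of exact rank $k$, the sharp threshold is $N>(\kappa-1)^2k/4$; see R. Y. Zhang [21], McRae and Zhang [16], and T. Zhang [22]. For reduced models, a constant factor in the dimension changes the rate: if $\tau_n\asymp e^{-an}$, the guaranteed exponent is only of order $a/\kappa^2$. In the transmission problem of [5], $\kappa=100$ and the threshold exceeds $2450k$.

We show that the number of dimensions lost at a local minimum is governed by the effective rank $r_k$ of the spectral tail, which stays bounded for exponential decay. The requirement $N\gtrsim\kappa^2k$ becomes, in essence, $N-k\gtrsim\kappa^2r_k$. From this we obtain our main result, an exact description of the spectra for which every local minimizer is quasi-optimal at the same dimension, whatever the condition number. All log-convex spectra qualify.

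The spectrum of a given PDE is seldom known from below, so we also prove an estimate that uses the operators instead. A local minimizer competes with every space of the same dimension that is almost invariant under the normal operators. This gives unconditional results for the three model problems of [5]. We then prove convergence of two training procedures. One converges linearly from every initial space. The other is Stochastic Gradient Descent (SGD) with one new parameter sample per step.

The results have limitations. We assume that dual norms are evaluated exactly, and our constants are large. The SGD theorem uses a linear output layer and gives no rate. If the hidden layers are also trained, it assumes that they do not degenerate, and their approximation error remains in the bound.

Section 2 contains the setting and the theorems. Section 3 applies them to the model problems, and Section 4 draws conclusions. The theorems are proved in the Appendix.

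## 2 Methodology

We first write the loss as a function of the trial space. We then state the results on its local minima and on training.

### 2.1 Parametric residual minimization

Let $\mathbb U,\mathbb V$ be real separable Hilbert spaces and $(\mathbb P,\mu)$ a probability space. We consider equations $\mathscr B^p\mathfrak u^p=l^p$, where $\mathscr B^p:\mathbb U\to\mathbb V^*$ is linear and
$$
\gamma\|u\|_{\mathbb U}\le\|\mathscr B^pu\|_{\mathbb V^*}\le\vartheta\|u\|_{\mathbb U},\qquad \kappa:=\vartheta^2/\gamma^2 . \tag{1}
$$
The maps $p\mapsto\mathscr B^pu$ and $p\mapsto\mathfrak u^p$ are measurable, and the latter is bounded. We denote the normal operator by $A^p=(\mathscr B^p)^*\mathscr B^p:\mathbb U\to\mathbb U$, and the orthogonal projection onto a closed subspace $S$ by $P_S$.

The LS-Net loss depends on the network only through the span $V$ of its outputs:
$$
\mathcal L^p(V)=\min_{v\in V}\|\mathscr B^pv-l^p\|_{\mathbb V^*}^2,\qquad
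\mathcal L_\mu(V)=\int_{\mathbb P}\mathcal L^p(V)\,d\mu(p).
$$
Let $\mathcal L_N^*$ be its infimum over spaces of dimension $N$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\int\mathfrak u^p\otimes\mathfrak u^p\,d\mu$, which we call the *spectrum* of the problem. Set
$$
\delta(S)=\int_{\mathbb P}\operatorname{dist}(\mathfrak u^p,S)^2\,d\mu(p),\qquad
\tau_n=\min_{\dim S\le n}\delta(S)=\sum_{i>n}\lambda_i .
$$
By (1), $\gamma^2\tau_N\le\mathcal L_N^*\le\vartheta^2\tau_N$. Moreover, the mean squared error of the LS solutions in $V$ is at most $\gamma^{-2}\mathcal L_\mu(V)$.

Let $F\subset\mathbb U$ be a closed subspace. In Section 2.4 it will be the span of the last hidden layer. An $N$-dimensional space $V\subset F$ is *second-order critical in $F$* if the function
$$
F^N\ni(u_1,\dots,u_N)\mapsto\mathcal L_\mu(\operatorname{span}\{u_1,\dots,u_N\})
$$
has zero gradient and positive semidefinite Hessian at a basis of $V$. We omit "in $F$" when $F=\mathbb U$. Every local minimizer is second-order critical.

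### 2.2 Quasi-optimality of local minima

For $K\ge1$, define
$$
r_j=\frac{\tau_j}{\lambda_{j+1}},\qquad k(N,K)=\min\{j\ge0:\ j+Kr_j\ge N\},
$$
with $r_j=\infty$ if $\lambda_{j+1}=0$. The effective rank $r_j$ is also used in linear regression [6] and column subset selection [7].

**Theorem 2.1.** *If $V$ has dimension $N$ and is second-order critical in $F$, then*
$$
\mathcal L_\mu(V)\le\vartheta^2\big(\tau_k+2\delta(F)\big),\qquad k=k(N,25\kappa^2). \tag{2}
$$

For $F=\mathbb U$, this is the bound that (1) gives for the exact POD space of dimension $k$, and $N-k\le25\kappa^2r_k$. The order $\kappa^2r_k$ is attained (Remark A.3).

We call a positive, nonincreasing, summable sequence $(\lambda_n)$ *regular* if
$$
C_K:=\sup_{j\ge0}\frac{\tau_j}{\tau_{j+\lfloor Kr_j\rfloor}}<\infty\qquad\text{for every }K\ge1 .
$$
This excludes clusters of eigenvalues that are followed by arbitrarily deep drops.

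**Theorem 2.2.** *For a positive, nonincreasing, summable sequence $(\lambda_n)$, the following are equivalent.*

*(a) The sequence is regular.*

*(b) For every $\kappa\ge1$ there is a constant $C$ such that*
$$
\mathcal L_\mu(V)\le C\,\mathcal L_N^*
$$
*for every problem satisfying (1) with this spectrum, every $N$, and every second-order critical space $V$ of dimension $N$.*

*(c) Statement (b) holds for strict local minimizers of one-dimensional transmission problems $-(pu')'=l^p$ in which $p(x)$ takes two values.*

*In (b) one may take $C=\kappa\,C_{25\kappa^2}$.*

**Corollary 2.3.** *(i) A spectrum that lies between two constant multiples of a positive log-convex sequence is regular. In particular, all local minimizers are quasi-optimal if $\lambda_n\asymp n^{-s}$ with $s>1$, or if $\lambda_n\asymp e^{-an^s}$ with $a>0$ and $0<s\le1$.*

*(ii) If $-\log\tau_n\sim an^s$ for some $a,s>0$, then $-\log\mathcal L_\mu(V_N)\sim aN^s$ for every sequence of second-order critical spaces with $\dim V_N=N$.*

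### 2.3 Estimates from the operator structure

The next estimate holds for every spectrum.

**Theorem 2.4.** *Let $V$ have dimension $N$ and be second-order critical in $F$. Let $S\subset F$ satisfy $\dim S\le N$ and*
$$
\sup_p\|(I-P_S)A^pP_S\|<\frac{\gamma^2}{2\kappa}. \tag{3}
$$
*Then $\mathcal L_\mu(V)\le16\kappa^2\vartheta^2\,\delta(S)$.*

Condition (3) is easy to meet when $A^p$ is, up to a compact operator, a multiple of the identity on each of finitely many blocks.

**Corollary 2.5.** *Let $Q_1,\dots,Q_b$ be orthogonal projections with sum $I$, and let $D^p=\sum_ia_i(p)Q_i$ with real $a_i(p)$. Suppose that a space $G$ of dimension at most $n$ is invariant under every $Q_i$ and satisfies*
$$
\sup_p\|(A^p-D^p)(I-P_G)\|<\frac{\gamma^2}{2\kappa}. \tag{4}
$$
*Then every second-order critical space $V$ of dimension $N\ge bk+n$ satisfies*
$$
\mathcal L_\mu(V)\le16\kappa^2\vartheta^2\tau_k .
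$$
*Such a space $G$ exists, for some finite $n$, whenever $A^p-D^p$ is a linear combination, with bounded coefficients, of finitely many fixed compact operators.*

Here $b$ and $n$ do not depend on $k$, on $\mu$, or on the right-hand sides.

**Remark 2.6.** As in [5], complex solutions may be approximated with real basis functions and complex coefficients. Viewing the real and imaginary parts as one function on two copies of $\mathbb P$ leaves the proofs of the upper bounds unchanged. The quantity $\tau_n$ then refers to real bases.

### 2.4 Neural network training

We begin with an iteration on spaces. Given $V_t$ of dimension $N$, let $v^p\in V_t$ be the LS solutions. Let $V_{t+1}$ be an $N$-dimensional POD space of the functions
$$
y^p=v^p+\frac{1}{2\vartheta^2}(\mathscr B^p)^*(l^p-\mathscr B^pv^p).
$$
This is the classical truncated Richardson iteration, with an LS solve between consecutive steps. It uses only residuals, and the dimension never changes.

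**Theorem 2.7.** *For every initial space $V_0$ of dimension $N$,*
$$
\mathcal L_\mu(V_t)\le\vartheta^2\tau_{k(N,400\kappa^2)}+\Big(1-\frac1{8\kappa+1}\Big)^t\mathcal L_\mu(V_0).
$$

For a regular spectrum, the first term is at most a constant times $\mathcal L_N^*$.

Next, consider an NN with a linear output layer,
$$
\mathbf u^\alpha=W^\top\mathbf h^\beta,\qquad\alpha=(W,\beta),\qquad W\in\mathbb R^{m\times N},\quad m\ge N .
$$
We assume that $\beta\mapsto\mathbf h^\beta\in\mathbb U^m$ is real analytic. This holds in Sobolev spaces on bounded domains for sigmoid networks of any depth, also after multiplication by fixed cut-off or regularity-conforming factors. Let $\mathcal O$ be the open set of $\beta$ for which the $m$ hidden outputs are linearly independent. Frozen hidden layers correspond to the case in which $\beta$ is absent and $\mathbf h$ is a fixed independent family.

Write $\mathcal L^p(\alpha)$ for the loss of the span of $\mathbf u^\alpha$. We run
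$$
\alpha_{t+1}=\alpha_t-\eta_t\nabla\mathcal L^{p_t}(\alpha_t),\qquad\eta_t=\eta\,t^{-a},\qquad\tfrac34<a\le1 . \tag{5}
$$
The samples $p_t\sim\mu$ and the initial weights $\alpha_1$ are independent. The vector $\alpha_1$ has a density, and $\beta_1\in\mathcal O$.

**Theorem 2.8.** *For almost every $\eta>0$, the following holds almost surely. If $\beta_t$ stays in a compact subset of $\mathcal O$, then $\alpha_t$ converges. The limiting outputs span an $N$-dimensional space that is second-order critical in the span $F$ of the limiting hidden outputs, so Theorems 2.1 and 2.4 apply to it. For frozen hidden layers, no condition on the iterates is needed.*

This yields an approximation theorem for the trained network.

**Corollary 2.9.** *Let $\Omega$ be a bounded Lipschitz domain and $\mathbb U=H^q(\Omega)$, $q\in\mathbb N$. Freeze the hidden outputs $h_i(x)=\sigma(w_i\cdot x+b_i)$, where $\sigma$ is the sigmoid and the $(w_i,b_i)$ are i.i.d. with an everywhere positive density. Suppose that the spectrum is regular. Then, almost surely, for every $N$ there is $m_0$ such that, for all widths $m\ge m_0$ and almost every $\eta$, iteration (5) satisfies*
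$$
\lim_{t\to\infty}\mathcal L_\mu(\alpha_t)\le3\kappa\,C_{25\kappa^2}\,\mathcal L_N^*\qquad\text{almost surely.}
$$
*Without regularity, the limiting loss obeys the bound of Corollary 2.5, under the hypotheses of that corollary, up to a term that vanishes as $m\to\infty$. Both statements hold for $\mathbb U=H_0^1(\Omega)$ if the $h_i$ are multiplied by a Lipschitz cut-off that is positive in $\Omega$ and zero on $\partial\Omega$.*

## 3 Model Problems

Throughout this section, $\mu$ is arbitrary and $V$ is any second-order critical space of dimension $N$.

### 3.1 Damped harmonic oscillator

Let $\mathscr B^pu=p_1u''+u'+p_2u$ on $(0,T)$, with $p$ in a compact subset of $(0,\infty)^2$. After lifting the initial data, take $\mathbb V=L^2$ and $\mathbb U=\{u\in H^2:u(0)=u'(0)=0\}$, with norm $\|u''\|_{L^2}$.

In the variable $u''$, the operator is $p_1I+J+p_2J^2$, where $J$ is integration from $0$. It is invertible and continuous in $p$, so (1) holds. Since $J$ is compact, Corollary 2.5 applies with $b=1$ and $D^p=p_1^2I$. Hence there is an $n$, depending only on $T$ and the parameter range, such that
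$$
\mathcal L_\mu(V)\le16\kappa^2\vartheta^2\,\tau_{N-n}\le16\kappa^3\,\mathcal L^*_{N-n}\qquad(N\ge n). \tag{6}
$$

### 3.2 Helmholtz equation

On a bounded Lipschitz domain in any dimension, take $\mathbb U=\mathbb V=H^1(\Omega)$, complexified as in Remark 2.6, and
$$
\langle\mathscr B^pu,v\rangle=\int_\Omega\big(\nabla u\cdot\nabla\bar v-\omega^2\nu\,u\bar v\big)-i\omega\int_{\partial\Omega}u\bar v .
$$
The frequency $\omega$ is bounded, the index $\nu$ ranges over a bounded subset of a finite-dimensional subspace of $L^\infty(\Omega)$, and (1) is assumed. The right-hand side may depend on any number of further parameters.

The embedding into $L^2(\Omega)$ and the trace into $L^2(\partial\Omega)$ are compact. Thus Corollary 2.5 applies with $D^p=I$, and (6) holds again.

In the one-dimensional example of [5], the principal coefficient takes one value on each half of the interval. The spaces $H_0^1$ of the two halves are orthogonal, and their sum has finite codimension. Corollary 2.5 therefore applies with $b=2$.

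### 3.3 Two-dimensional transmission problem

Let $\Omega=(-1,1)^2$, and let $\Omega_1,\dots,\Omega_4$ be the discs of radius $1/4$ centered at $(\pm\frac12,\pm\frac12)$. The coefficient $p$ equals $p_i\in[1,\vartheta]$ on $\Omega_i$ and $1$ elsewhere. With $g=\cos(\pi x/2)$, set
$$
\langle\mathscr B^pu,v\rangle=\int_\Omega p\nabla u\cdot\nabla v,\qquad
\langle l^p,v\rangle=-\int_\Omega p\nabla g\cdot\nabla v .
$$
Both spaces are $H_0^1(\Omega)$ with the gradient norm, so $\gamma=1$ and $\kappa=\vartheta^2$.

**Theorem 3.1.** *If $N\ge9k+64\log_2\vartheta+52$, then $\mathcal L_\mu(V)\le16\vartheta^6\tau_k$. Moreover, for every $N$,*
$$
\mathcal L_\mu(V)\le2^{11}\pi^2\,\vartheta^{10}\,2^{-N/8}.
$$

The general threshold, of order $\vartheta^4k$, is thus replaced by $9k+O(\log\vartheta)$. The exponential rate holds for all local minimizers and does not depend on the contrast.

## 4 Conclusions

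When $\vartheta>\gamma$, a local minimizer of the LS-Net loss is a POD space of its own residual-corrected approximations (Proposition A.1). We have determined how much worse such a space can be than the POD space of the true solutions. It loses at most of order $\kappa^2r_k$ dimensions, and quasi-optimality holds for all condition numbers exactly when the spectrum is regular. For the three model problems, the operator structure gives estimates for any spectrum. SGD on the output layer of a wide network reaches spaces with these guarantees.

Three questions remain open: a rate for (5), a bound for $\delta(F)$ when the hidden layers are trained, and the effect of quadrature and test-space truncation when they destroy (1).

## Appendix: Proofs of the quasi-optimality and convergence theorems

Dividing $\mathscr B^p$ and $l^p$ by $\gamma$, we assume $\gamma=1$ and $\vartheta^2=\kappa$. We identify $X\in L^2(\mu;\mathbb U)$ with the Hilbert–Schmidt operator $\varphi\mapsto\int\varphi(p)X(p)\,d\mu$ from $L^2(\mu)$ to $\mathbb U$. Its Hilbert–Schmidt norm is $\|X\|$ and its singular values are $\sigma_i(X)$. For operators on $\mathbb U$, $\|\cdot\|$ remains the operator norm. We write $|\cdot|$ for norms of vectors.

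Put $U(p)=\mathfrak u^p$, so that $\sigma_i(U)^2=\lambda_i$. Let $U_k$ be its singular value expansion truncated after $k$ terms. Define
$$
(\mathcal AX)(p)=A^pX(p),\qquad\|X\|_{\mathcal A}^2=\langle\mathcal AX,X\rangle,\qquad f(X)=\|U-X\|_{\mathcal A}^2 .
$$
Then $I\le\mathcal A\le\kappa I$, and $\mathcal L_\mu(V)$ is the minimum of $f$ over $V$-valued functions. With $R=\mathcal A(U-X)$,
$$
f(X')=f(X)-2\langle R,X'-X\rangle+\|X'-X\|_{\mathcal A}^2 . \tag{7}
$$

The first proposition is the subspace form of an observation of Ha, Liu and Barber [10].

**Proposition A.1.** *Let $V$ have dimension $N$ and be second-order critical in $F$. Let $X(p)$ be the LS solution in $V$, and put $R=\mathcal A(U-X)$ and $R_F=P_FR$. Then*
$$
X^*R_F=0,\qquad R_FX^*=0,\qquad\sigma_1(R_F)\le\kappa\,\sigma_N(X).
$$
*In particular, $X$ is a best approximation of rank at most $N$ to $Y=X+R_F/\kappa$.*

*Proof.* The normal equations give $P_VR=0$. Hence $X^*R_F=0$ and $P_VY=X$. By (7), every $F$-valued $X'$ satisfies
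$$
f(X')-f(X)\le\kappa\big(\|X'-Y\|^2-\|X-Y\|^2\big).
$$
Take unit vectors $z\in V$ and $w\in F\ominus V$, and let $V_t=(V\ominus\mathbb Rz)\oplus\mathbb R(z+tw)$. The choice $X'=P_{V_t}Y$ gives
$$
\mathcal L_\mu(V_t)-\mathcal L_\mu(V)\le-\frac{\kappa}{1+t^2}\Big(2t\langle Y^*z,Y^*w\rangle+t^2\big(|Y^*w|^2-|Y^*z|^2\big)\Big).
$$
At $t=0$, the left side has zero first derivative and nonnegative second derivative. Therefore $\langle Y^*z,Y^*w\rangle=0$ and $|Y^*w|\le|Y^*z|$. Since $Y^*z=X^*z$ and $Y^*w=R_F^*w/\kappa$, the claims follow. ∎

The next inequality is the main step. It bounds the relative concavity of Liu and Barber [14] through the singular values of the competitor, rather than its rank. Merging the singular values of orthogonal blocks also appears in [22, Lemma 3.2].

**Proposition A.2.** *Let $X,R,Z$ be Hilbert–Schmidt operators and $M>0$. Assume that*
$$
\operatorname{rank}X\le N,\qquad X^*R=0,\qquad RX^*=0,\qquad\sigma_1(R)\le M\sigma_N(X).
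$$
*Assume that $Z$ has rank $k$ and that its singular values $z_i$ satisfy*
$$
25M^2\sum_{l>i}z_l^2\le(N-i)\,z_{i+1}^2\qquad(0\le i<k). \tag{8}
$$
*Then $2\langle R,Z-X\rangle\le\|Z-X\|^2$.*

*Proof.* We may assume that $\rho=\sigma_1(R)>0$. The singular values $y_1\ge y_2\ge\dots$ of $Y=X+R$ are those of $X$ and $R$ taken together. Let $I$ be the set of the $N$ positions occupied by those of $X$. Then
$$
y_i\ge\rho/M\quad(i\in I),\qquad y_i\le\rho\quad(i\notin I),\qquad\sum_{i\notin I}y_i^2=\|R\|^2 .
$$
Mirsky's inequality [17] states that $\|Y-Z\|^2\ge\sum_i(y_i-z_i)^2$. Consequently,
$$
\begin{aligned}
\|Z-X\|^2-2\langle R,Z-X\rangle&=\|Z-Y\|^2-\|R\|^2\\
&\ge\sum_{i\in I}(y_i-z_i)^2-\sum_{i\notin I}z_i(2y_i-z_i).
\end{aligned} \tag{9}
$$
Let $j$ be the number of indices with $z_i\ge2\rho$. These indices contribute nonpositive terms to the last sum, which is therefore at most $2\rho\sum_{i>j}z_i$. If $j=k$, the proof is complete.

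Otherwise, put $s=(N-j)/(25M^2)$ and $t_i=\sum_{l>i}z_l^2$. For $j\le i<k$, condition (8) gives $t_i\le sz_{i+1}^2$. Hence
$$
z_{i+1}=\frac{t_i-t_{i+1}}{z_{i+1}}\le\sqrt s\,\frac{t_i-t_{i+1}}{\sqrt{t_i}}\le2\sqrt s\,\big(\sqrt{t_i}-\sqrt{t_{i+1}}\big).
$$
We also have $\sqrt{t_j}\le\sqrt s\,z_{j+1}\le2\sqrt s\,\rho$. Summation yields $\sum_{i>j}z_i\le4s\rho$, so the last sum in (9) is at most $8s\rho^2$.

At least $N-j$ elements of $I$ exceed $j$. By the triangle inequality on those indices,
$$
\Big(\sum_{i\in I}(y_i-z_i)^2\Big)^{1/2}\ge\frac{\sqrt{N-j}}{M}\,\rho-\sqrt{t_j}\ge3\sqrt s\,\rho .
$$
Thus (9) is at least $9s\rho^2-8s\rho^2\ge0$. ∎

**Proof of Theorem 2.1.** Take $X,R_F$ from Proposition A.1 and $Z=U_k$. For $i<k$, the definition of $k$ gives $25\kappa^2\tau_i<(N-i)\lambda_{i+1}$. Hence (8) holds with $M=\kappa$. By (7) and Proposition A.2,
$$
\begin{aligned}
f(P_FZ)&\ge f(X)-2\langle R_F,Z-X\rangle+\|P_FZ-X\|^2\\
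&\ge f(X)-\|Z-X\|^2+\|P_FZ-X\|^2=f(X)-\|Z-P_FZ\|^2 .
\end{aligned}
$$
Since $Z$ is $U$ composed on the right with an orthogonal projection, $\|Z-P_FZ\|^2\le\delta(F)$. Finally,
$$
f(P_FZ)\le\kappa\big(\|U-P_FU\|^2+\|P_F(U-Z)\|^2\big)\le\kappa\big(\delta(F)+\tau_k\big).
$$
This proves (2). ∎

**Proof of Theorem 2.2.** Assume (a), and put $K=25\kappa^2$ and $k=k(N,K)$. Then $N\le k+\lfloor Kr_k\rfloor$, so $\tau_k\le C_K\tau_N\le C_K\mathcal L_N^*$. Theorem 2.1 gives (b), which contains (c).

Suppose now that (a) fails. There is then an integer $K\ge1$ for which $\tau_N/\tau_j$, with $N=j+\lfloor Kr_j\rfloor$, takes arbitrarily small values. Fix $j$ with $\tau_N\le\tau_j/4$. We construct a transmission problem with $\kappa=12K^2$ that has a strict local minimizer of dimension $N$ and loss at least $\tau_j$. Since $\mathcal L_N^*\le\kappa\tau_N$, this contradicts (c).

*Step 1: the problem.* Among the eigenvalues $\lambda_{j+1},\dots,\lambda_N$, those below $\lambda_{j+1}/(4K)$ have sum at most $\tau_j/4$. The others have sum at least $\tau_j/2$, so there are at least $r_j/2$ of them. We can therefore choose integers $1\le m_i\le2K+1$ with $\sum_i(m_i-1)=N-j$, such that $m_i>1$ only if $i>j$ and $\lambda_i\ge\lambda_{j+1}/(4K)$.

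Let $\mathbb U=\mathbb V=\{u\in H^1(0,1):u(0)=0\}$ with norm $\|u'\|_{L^2}$, and let $\langle\mathscr B^pu,v\rangle=\int pu'v'$. We identify $u$ with $u'\in L^2(0,1)$. Then $A^p$ is multiplication by $p^2$.

Choose infinitely many disjoint subintervals and cut the $i$-th into $m_i$ equal cells. Let $e_{i,n}$ be the normalized indicator functions of the cells, and put
$$
H_i=\operatorname{span}\{e_{i,n}\}_{n=1}^{m_i},\qquad\phi_i=m_i^{-1/2}\sum_ne_{i,n}.
$$
For the parameter $(i,n)$, the coefficient equals $1$ on cell $(i,n)$ and $\sqrt\kappa$ elsewhere. We choose the source so that the solution is $t\phi_i$, where $t=\sqrt{\tau_0}$, and give this parameter probability $\lambda_i/(m_it^2)$. The spectrum is then $(\lambda_i)$.

Let $V=\bigoplus_iV_i$, where $V_i=\mathbb R\phi_i$ for $i\le j$ and $V_i=H_i\ominus\mathbb R\phi_i$ for $i>j$. Its dimension is $N$.

For $p=(i,n)$, the operator $A^p$ preserves every $H_l$ and their joint orthogonal complement $H_*$. It equals $\kappa I$ on $H_l$ for $l\ne i$. If $i\le j$, then $X(p)=t\phi_i$ and $R(p)=0$. If $i>j$, the normal equations give
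$$
R(p)=t\omega_i\phi_i,\qquad X(p)=-tc_i\sqrt{m_i}\,P_{V_i}e_{i,n},
$$
where
$$
\omega_i=\frac{\kappa m_i}{\kappa+m_i-1}\in[1,3K],\qquad c_i=\frac{\kappa-1}{\kappa+m_i-1}>\frac12 .
$$
Thus $\mathcal L_\mu(V)=\sum_{i>j}\omega_i\lambda_i\ge\tau_j$. Put $c_i=1$ for $i\le j$. For every $i$ and $z\in V_i$, the average of $\langle z,X(p)\rangle^2$ over $n$ is $t^2c_i^2|z|^2$.

*Step 2: the second variation.* Spaces near $V$ have the form $(I+T)V$ with $T:V\to V^\perp$. Write an element as $(I+T)(X(p)+d)$ with $d\in V$, and expand. The minimizing $d$ is $O(\|T\|)$, so, uniformly in $p$,
$$
\begin{aligned}
\mathcal L^p((I+T)V)&=\mathcal L^p(V)-2\langle R(p),TX(p)\rangle+q^p(T)+O(\|T\|^3),\\
q^p(T)&=\min_{d\in V}\big\{\langle A^p(TX(p)+d),TX(p)+d\rangle-2\langle R(p),Td\rangle\big\}.
\end{aligned} \tag{10}
$$
The linear term has mean zero, because $\sum_nP_{V_i}e_{i,n}=0$ for $i>j$.

Write $Tv=\sum_{i>j}\sum_l\langle z_{il},v\rangle\phi_i+T_*v$, with $z_{il}\in V_l$ and $T_*:V\to H_*$. The minimization in (10) separates over the blocks $H_l$, and the mean of $q^p(T)$ has no cross terms between these components of $T$. The contribution of $T_*$ is at least $\sum_l\lambda_lc_l^2\|T_*P_{V_l}\|^2$.

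If $l\ne i$ and $V_l\ne\{0\}$, the coefficient of $|z_{il}|^2$ is
$$
\kappa\lambda_lc_l^2-\frac{\lambda_i\omega_i^2}{\kappa}\ge\lambda_{j+1}\Big(3Kc_l^2-\frac34\Big)>0 .
$$
The first term comes from the parameters $(l,n)$. The second comes from the parameters $(i,n)$, after minimizing over the $V_l$-component of $d$.

It remains to treat $z=z_{ii}$. The perturbed hyperplane of $H_i$ has normal $\psi=\phi_i-z$, so the loss at $p=(i,n)$ is $t^2/\langle(A^p)^{-1}\psi,\psi\rangle$. With $z_n=\langle z,e_{i,n}\rangle$,
$$
\langle(A^p)^{-1}\psi,\psi\rangle=\frac1{\omega_i}+\frac{|z|^2}{\kappa}+\Big(1-\frac1\kappa\Big)\Big(z_n^2-\frac{2z_n}{\sqrt{m_i}}\Big).
$$
Expanding the reciprocal and averaging over $n$ shows that the coefficient of $|z_{ii}|^2$ is $\lambda_i\omega_i(4c_i^2-1)>0$.

Only finitely many $V_l$ are nonzero, so all these coefficients have a common positive lower bound. Hence $V$ is a strict local minimizer. ∎

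**Remark A.3.** For any positive spectrum, any $\kappa\ge3$, and any integer $1\le w\le\kappa^2(r_j-1)/9$, some problem satisfying (1) has a strict local minimizer of dimension $j+w$ and loss $\frac32\tau_j$.

Take an orthonormal basis consisting of $\phi_1,\phi_2,\dots$ and $g_1,\dots,g_w$. Give the parameter $(i,n,\pm)$ probability $\lambda_i/(2w\tau_0)$ and solution $t\phi_i$. Let $A^p=\kappa I$, except that for $i>j$ it acts on $\operatorname{span}\{\phi_i,g_n\}$ by the matrix $\left(\begin{smallmatrix}2&\pm1\\ \pm1&2\end{smallmatrix}\right)$. Put $\mathscr B^p=(A^p)^{1/2}$ and $V=\operatorname{span}\{\phi_1,\dots,\phi_j,g_1,\dots,g_w\}$.

For $i>j$ we have $X(p)=\pm\frac t2g_n$ and $R(p)=\frac{3t}2\phi_i$. The linear term in (10) has mean zero. The mean of the quadratic term is diagonal in the entries $\langle Tg_n,\phi_i\rangle$ and $\langle T\phi_l,\phi_i\rangle$, $l\le j<i$, with respective coefficients
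$$
\frac{\kappa^2(\tau_j-\lambda_i)-9(w-1)\lambda_i}{4w\kappa}
\qquad\text{and}\qquad
\kappa\lambda_l-\frac{9\lambda_i}{4\kappa}.
$$
Both are positive, uniformly in $i$.

**Proof of Corollary 2.3.** (i) Changing the eigenvalues by bounded factors changes $\tau_j$ and $r_j$ by bounded factors, and so preserves regularity. If $(\lambda_n)$ is log-convex, so is $(\tau_n)$, by the Cauchy–Schwarz inequality. Then $\tau_{j+1}/\tau_j=1-1/r_j$ is nondecreasing, and
$$
\tau_{j+\lfloor Kr_j\rfloor}/\tau_j\ge(1-1/r_j)^{Kr_j}\ge(1-1/r_0)^{Kr_0}>0 .
$$

(ii) We always have $\tau_j/2\le\tau_{j+\lfloor r_j/2\rfloor}\le\tau_j$. The assumed asymptotics therefore force $r_j=o(j)$, so $k(N,K)\sim N$. The claim follows from $\tau_N\le\mathcal L_\mu(V_N)\le\kappa\tau_{k(N,25\kappa^2)}$. ∎

**Proof of Theorem 2.4.** Use the notation of Proposition A.1, and put $P=P_S$, $Q=I-P$, $E=U-X$ and $\ell=\mathcal L_\mu(V)=\langle R,E\rangle$. Then $\|E\|\le\sqrt\ell$ and $\|R\|\le\sqrt{\kappa\ell}$.

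Since $PY$ has rank at most $N$, Proposition A.1 gives
$$
\kappa^{-2}\|R_F\|^2=\|Y-X\|^2\le\|QY\|^2=\|QX\|^2+\kappa^{-2}\|QR_F\|^2 .
$$
As $PR_F=PR$, it follows that $\|PR\|\le\kappa\|QX\|$.

Next, $QX$ is $F$-valued and $R_FX^*=0$, so $\langle R,QX\rangle=0$. Substituting $R=\mathcal A(PE+QU-QX)$, we obtain
$$
\|QX\|_{\mathcal A}^2=\langle\mathcal AQU,QX\rangle+\langle Q\mathcal APE,QX\rangle .
$$
By (3), $\|QX\|\le\|QX\|_{\mathcal A}\le\sqrt{\kappa\delta(S)}+\sqrt\ell/(2\kappa)$. Therefore
$$
\ell=\langle PR,E\rangle+\langle R,QU\rangle\le\kappa\|QX\|\sqrt\ell+\sqrt{\kappa\ell\,\delta(S)}\le(\kappa+1)\sqrt{\kappa\ell\,\delta(S)}+\frac\ell2 .
$$
Hence $\ell\le4\kappa(\kappa+1)^2\delta(S)\le16\kappa^3\delta(S)$. ∎

**Proof of Corollary 2.5.** Let $S_k$ be a POD space of dimension $k$, and put $S=G+\sum_iQ_iS_k$. Then $\dim S\le bk+n$ and $\delta(S)\le\tau_k$. The space $S$ contains $G$ and is invariant under $D^p$. Thus
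$$
P_SA^p(I-P_S)=P_S(A^p-D^p)(I-P_G)(I-P_S),
$$
and (3) follows from (4) by taking adjoints. Theorem 2.4 now applies.

For the last assertion, choose a finite-dimensional $G_0$ such that the finitely many compact operators are sufficiently small on $G_0^\perp$. Then take $G=\sum_iQ_iG_0$. ∎

**Proof of Theorem 3.1.** Define $T_i$ by $\langle T_iu,v\rangle=\int_{\Omega_i}\nabla u\cdot\nabla v$. Then $A^p=(T^p)^2$, where $T^p=I+\sum_i(p_i-1)T_i$. We separate interior and interface components, as in [2].

Let $\widehat\Omega_i$ be the open disc of radius $1/2$ concentric with $\Omega_i$. These discs are disjoint and contained in $\Omega$. The space $\mathbb U$ is the orthogonal sum of:

- the spaces $H_0^1(\Omega_i)$, on which $T^p=p_iI$;
- the spaces $H_0^1(\widehat\Omega_i\setminus\overline{\Omega_i})$, on which $T^p=I$;
- the spaces $\Sigma_i$ of functions in $H_0^1(\widehat\Omega_i)$ that are harmonic in $\widehat\Omega_i\setminus\partial\Omega_i$;
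- the space $\Sigma_0$ of functions that are harmonic in every $\widehat\Omega_i$.

Let $\Lambda^p$ be multiplication by $p_i$, $1$, $(1+p_i)/2$ and $1$ on these spaces, respectively. Merging the spaces with multiplier $1$ leaves nine blocks, with projections $Q_1,\dots,Q_9$.

Fix $m\ge0$. Let $G$ be the sum of the angular modes of order at most $m$ in $\Sigma_1,\dots,\Sigma_4$ and of a subspace of $\Sigma_0$. That subspace is the orthogonal complement of the functions with no Taylor terms of degrees $1,\dots,m$ at any of the four centers. Then $G$ is invariant under every $Q_i$, and
$$
\dim G\le4(2m+1)+8m=16m+4 .
$$

If $w\in\Sigma_0$ is orthogonal to $G$, expansion in harmonic polynomials gives $\|\nabla w\|_{L^2(\Omega_i)}\le2^{-m-1}\|\nabla w\|_{L^2(\widehat\Omega_i)}$. Hence $|(T^p-I)w|\le\vartheta2^{-m-1}|w|$.

Let $w\in\Sigma_i$, $i\ge1$, be orthogonal to $G$. Let $\tilde w$ be the bounded harmonic extension of its trace to both sides of $\partial\Omega_i$ in $\mathbb R^2$. By Fourier expansion, the integrals of $\nabla\tilde w\cdot\nabla v$ over $\Omega_i$ and over its exterior agree for every $v\in\mathbb U$. Since $w=\tilde w$ in $\Omega_i$,
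$$
\langle T_iw-\tfrac12w,v\rangle=\frac12\int_{\mathbb R^2\setminus\Omega_i}\nabla(\tilde w-w)\cdot\nabla v .
$$
For the trace $\cos n\theta$ or $\sin n\theta$, the Dirichlet energy of $w$ is $2\pi n/(1-4^{-n})$, and that of $w-\tilde w$ is $4^{-n}$ times as large. Different modes are orthogonal. Hence $|T_iw-\frac12w|\le2^{-m-2}|w|$, while $T_lw=0$ for $l\ne i$.

Adding the five contributions, we find
$$
\|(T^p-\Lambda^p)(I-P_G)\|\le\vartheta2^{-m},\qquad
\|(A^p-(\Lambda^p)^2)(I-P_G)\|\le2\vartheta^22^{-m}. \tag{11}
$$
The second bound uses that $\Lambda^p$ commutes with $P_G$. Thus (4) holds when $2^m>4\vartheta^4$. Taking $m=\lfloor4\log_2\vartheta\rfloor+3$ in Corollary 2.5 proves the first assertion.

For the second, note that the Riesz representatives $T^p\mathfrak u^p$ of the sources lie in a fixed space $Z$ of dimension at most five. Also, $|\mathfrak u^p|^2\le\|l^p\|_{\mathbb V^*}^2\le\pi^2\vartheta^2/2$. Put $m=\lfloor(N-49)/16\rfloor$.

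If $2^m>4\vartheta^4$, the space $S=G+\sum_iQ_iZ$ satisfies (3) and has dimension at most $16m+49\le N$. Moreover,
$$
\Lambda^p(I-P_S)\mathfrak u^p=(I-P_S)(\Lambda^p-T^p)\mathfrak u^p .
$$
Since $\Lambda^p\ge I$, the adjoint of the first bound in (11) gives $\delta(S)\le\frac{\pi^2}{2}\vartheta^44^{-m}$. Theorem 2.4 yields $\mathcal L_\mu(V)\le8\pi^2\vartheta^{10}4^{-m}$.

If $2^m\le4\vartheta^4$, including when $m<0$, the same bound follows from $\mathcal L_\mu(V)\le\pi^2\vartheta^2/2$. Finally, $m\ge(N-64)/16$. ∎

**Proof of Theorem 2.7.** Let $X$ consist of the LS solutions in $V_t$. Set
$$
R=\mathcal A(U-X),\qquad Y=X+\frac R{2\kappa},\qquad X^+=P_{V_{t+1}}Y,\qquad D=X^+-X .
$$
From $\|X^+-Y\|\le\|X-Y\|$ we get $\langle R,D\rangle\ge\kappa\|D\|^2$. By (7), $f(X)-f(X^+)\ge\kappa\|D\|^2$.

Put $R^+=2\kappa(Y-X^+)$, $k=k(N,400\kappa^2)$ and $H=U_k-X^+$. Proposition A.2 applies to $X^+$, $2R^+$ and $U_k$ with $M=4\kappa$. It gives $2\langle R^+,H\rangle\le\frac12\|H\|^2$. Since $\mathcal A(U-X^+)=R^++(2\kappa I-\mathcal A)D$, identity (7) at $X^+$ yields
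$$
f(X^+)-f(U_k)\le4\kappa\|D\|\|H\|-\tfrac12\|H\|^2\le8\kappa^2\|D\|^2\le8\kappa\big(f(X)-f(X^+)\big).
$$
Using $f(U_k)\le\kappa\tau_k$ and $\mathcal L_\mu(V_{t+1})\le f(X^+)$, we conclude that
$$
\mathcal L_\mu(V_{t+1})-\kappa\tau_k\le\frac{8\kappa}{8\kappa+1}\big(\mathcal L_\mu(V_t)-\kappa\tau_k\big).
$$
Iterating this inequality proves the theorem. ∎

**Proof of Theorem 2.8.** The three steps adapt known ideas: norm growth under scale invariance [1], Łojasiewicz arguments for SGD [20], and avoidance of saddle points by random initialization [13, 18].

Let $\mathcal D=\{W:\operatorname{rank}W=N\}\times\mathcal O$. The Gram matrix of the LS system is invertible, locally uniformly on $\mathcal D$ and uniformly in $p$. Hence the $\mathcal L^p$ have uniformly bounded holomorphic extensions near each point of $\mathcal D$. It follows that $\mathcal L_\mu$ is analytic, and that each derivative of $\mathcal L^p$ is bounded on compact sets, uniformly in $p$. We work on the event that $\beta_t$ stays in a compact subset of $\mathcal O$.

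*Step 1: compactness.* The loss is invariant under $W\mapsto WB$ for invertible $B$. Therefore $W^\top\nabla_W\mathcal L^p=0$, and $\Gamma_t=W_t^\top W_t$ satisfies
$$
\Gamma_{t+1}=\Gamma_t+\eta_t^2(\nabla_W\mathcal L^{p_t})^\top\nabla_W\mathcal L^{p_t}\ge\Gamma_1>0 .
$$
Invariance also gives
$$
\nabla_W\mathcal L^p(W_t,\beta_t)=\nabla_W\mathcal L^p(W_t\Gamma_t^{-1/2},\beta_t)\,\Gamma_t^{-1/2}.
$$
This is bounded, because $W_t\Gamma_t^{-1/2}$ has orthonormal columns. Since $\sum\eta_t^2<\infty$, the iterates stay in a compact subset of $\mathcal D$.

*Step 2: convergence.* Put $\xi_t=\nabla\mathcal L^{p_t}(\alpha_t)-\nabla\mathcal L_\mu(\alpha_t)$, and fix $s\in(1-a,a-\frac12)$. For each set $\mathcal K$ in a countable compact exhaustion of $\mathcal D$, the martingale $\sum_t\eta_tt^s\xi_t\mathbf 1_{\alpha_t\in\mathcal K}$ is bounded in $L^2$ and so converges almost surely. Summation by parts gives $\zeta_t:=\sum_{i\ge t}\eta_i\xi_i=O(t^{-s})$.

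The points $y_t=\alpha_t-\zeta_t$ satisfy $y_{t+1}=y_t-\eta_t\big(\nabla\mathcal L_\mu(y_t)+O(t^{-s})\big)$. Hence, for large $t$,
$$
\mathcal L_\mu(y_{t+1})\le\mathcal L_\mu(y_t)-\tfrac14\eta_t|\nabla\mathcal L_\mu(y_t)|^2+C\eta_tt^{-2s}.
$$
In particular, $\mathcal L_\mu(y_t)$ has a limit $\ell$. Set
$$
\Phi_t=\mathcal L_\mu(y_t)-\ell+(C+1)\sum_{i\ge t}\eta_ii^{-2s},\qquad g_t=|\nabla\mathcal L_\mu(y_t)|+t^{-s}.
$$
Then $\Phi_t\to0$ and $\Phi_t-\Phi_{t+1}\ge\frac18\eta_tg_t^2$.

The Łojasiewicz inequality [15] states that an analytic function $h$ satisfies $|h(y)-h(x)|^\theta\le C|\nabla h(y)|$ near any point $x$, for some $\theta\in(0,1)$. By compactness, $|\mathcal L_\mu(y_t)-\ell|^\theta\le C'g_t$ for large $t$ and all $\theta<1$ sufficiently close to $1$. Since $a+2s-1>s$, we can choose $\theta$ so that also $\Phi_t^\theta\le C''g_t$. Concavity now gives
$$
\Phi_t^{1-\theta}-\Phi_{t+1}^{1-\theta}\ge c\,\eta_tg_t
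$$
with $c>0$. Thus $\sum\eta_tg_t<\infty$, and both $y_t$ and $\alpha_t$ converge. The limit is critical because $\sum\eta_t=\infty$.

*Step 3: exclusion of saddle points.* Let $x$ be a critical point whose Hessian $H$ has a negative eigenvalue. Let $P_-$ project onto the negative eigenspaces, put $P_+=I-P_-$, and choose $h>0$ with $H\le-hI$ on the range of $P_-$. Choose an open ball around $x$ on which $\|\nabla^2\mathcal L^p-\nabla^2\mathcal L^p(x)\|\le h/16$ for all $p$. Countably many such balls cover all these critical points. It therefore suffices to show that the iterates almost surely do not remain forever in one of them.

Put $\Xi_t=\nabla^2\mathcal L^{p_t}(x)-H$. For almost every sample sequence, $Z_t=\sum_{i\ge t}\eta_i\Xi_i$ exists and tends to zero. Fix such a sequence. Consider two trajectories driven by it that stay in the ball from time $T$ on, and let $d_t$ be their difference multiplied by $I-Z_t$. Since $Z_t=Z_{t+1}+\eta_t\Xi_t$, for sufficiently large $T$ we have
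$$
d_{t+1}=\big(I-\eta_t(H+\Delta_t)\big)d_t,\qquad\|\Delta_t\|\le h/8,\qquad\eta_t\|H\|\le1 .
$$
If $\chi_t=|P_-d_t|-|P_+d_t|$ is positive, this implies $\chi_{t+1}\ge(1+\eta_th/2)\chi_t$. Then $\chi_t\to\infty$, which is impossible. Hence the set of points that remain in the ball from time $T$ on meets every translate of $(I-Z_T)^{-1}\operatorname{ran}P_-$ at most once. It is therefore Lebesgue null.

For fixed $t,p,\alpha$, the determinant of $I-\eta t^{-a}\nabla^2\mathcal L^p(\alpha)$ vanishes for only finitely many $\eta$. By Fubini's theorem, for almost every $\eta$ and almost every sample sequence, each step of (5) has an invertible Jacobian almost everywhere. By the inverse function theorem, preimages of null sets under these steps are null. Since $\alpha_1$ has a density, the iterates remain in the ball with probability zero.

The limit thus has a positive semidefinite Hessian. Restricting the gradient and Hessian to the variable $W$ shows that the limiting space is second-order critical in $F$. ∎

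**Proof of Corollary 2.9.** Sigmoid units with nonzero slopes, no two of which have equal or opposite parameter vectors, are linearly independent [19]. By analyticity, they are independent on $\Omega$. The span of all sigmoid units is dense in $H^q(\Omega)$ [11], and the sampled weights are almost surely dense. Hence the nested spaces $F_m=\operatorname{span}\{h_1,\dots,h_m\}$ have dense union. In the case of $H_0^1$, multiplication by the cut-off maps $H^1$ boundedly into $H_0^1$ and its range contains $C_c^\infty(\Omega)$, so the same conclusion holds.

Thus $\delta(F_m)\le\tau_N$ for large $m$. With $k=k(N,25\kappa^2)$, Theorems 2.8 and 2.1 bound the limiting loss by $3\kappa\tau_k\le3\kappa C_{25\kappa^2}\mathcal L_N^*$.

For the second assertion, let $S$ be the space in the proof of Corollary 2.5. The projections onto $P_{F_m}S$ converge to $P_S$ in norm. Hence $P_{F_m}S$ satisfies (3) for large $m$, and $\delta(P_{F_m}S)\to\delta(S)$. Theorems 2.8 and 2.4 finish the proof. ∎
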